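\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Fl}{\mathbb F_n}
\newcommand{\Sn}{\mathfrak S_n}
\newcommand{\id}{\mathrm{id}}
\newcommand{\hS}{\widehat S}

\begin{document}
\title[A minimax principle between unitary orbits]{A minimax principle and the optimization landscape of maximal quantum $f$-divergences between unitary orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For operator convex $f$, Nguyen, Nguyen and Le showed that the maximal quantum $f$-divergence $\hS_f(\rho\|U^*\sigma U)$ of two $n\times n$ states is smallest when the eigenvalues are paired in the same order, and largest when they are paired in opposite orders. We show that these formulas are the two ends of a minimax principle. Each of the $n!$ pairings gives the maximum on a Schubert variety and the minimum on the opposite Schubert variety. This holds for all states and every divergence satisfying data processing, and also for faithful states and $\hS_f$ with $f$ merely convex.

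For faithful states we then describe the landscape. If $f$ is strictly convex and $C^1$, the critical points of $\hS_f$ are exactly the commuting configurations, and every local extremum is global. Local extrema are also global for every monotone divergence that decreases strictly under irreversible processing. Finally, for every convex $f$, and for every monotone divergence that is finite and continuous on faithful pairs, each strict sublevel or superlevel set in the flag manifold is homotopy equivalent to an explicit union of Schubert varieties. In particular, all level sets are connected. One ingredient is a Lindblad evolution that fixes $\rho$, preserves the spectrum of $\sigma$, and is stationary only at commuting pairs.
\end{abstract}
\maketitle

\section{Introduction}

A quantum divergence expresses by a single number how well two states can be told apart. Its classical model is the $f$-divergence of Csisz\'ar and Ali--Silvey,
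\[
S_f(p\|q)=\sum_{k}q_kf(p_k/q_k),
\]
where $f:(0,+\infty)\to\mathbb R$ is convex and $p,q$ are probability vectors with positive entries. We are mainly concerned with its extension
\begin{equation}\label{eq:def}
\hS_f(\rho\|\sigma)=\Tr\big[\sigma f(\sigma^{-1/2}\rho\sigma^{-1/2})\big]
\end{equation}
to faithful (that is, invertible) density matrices, which goes back to Petz and Ruskai \cite{PR}. When $f$ is operator convex, $\hS_f$ extends to all states as $\lim_{\epsilon\downarrow0}\hS_f(\rho+\epsilon I\|\sigma+\epsilon I)$, and it is the largest extension of $S_f$ that does not increase under quantum channels \cite{Mat,HM}. It is therefore called the \emph{maximal quantum $f$-divergence}. We use the notation \eqref{eq:def} for every convex $f$, although monotonicity under channels is then no longer available.

When only the spectra of two states are prescribed, a unitarily invariant divergence $D$ becomes a function
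\begin{equation}\label{eq:objective}
U\longmapsto D(\rho\|U^*\sigma U)
\end{equation}
on the unitary group. Zhang and Fei \cite{ZF} found its extreme values for the relative entropy and the fidelity, and Bhatia and Congedo \cite{BC} solved related approximation problems for positive definite matrices. Later work treated R\'enyi divergences, traces of operator means and hockey-stick $f$-divergences; an account is given in \cite{NNL}. The closest predecessor of this paper is the theorem of Nguyen, Nguyen and Le \cite[Theorems 3.1 and 3.2]{NNL}: for operator convex $f$,
\begin{equation}\label{eq:NNL}
\begin{aligned}
\min_U\hS_f(\rho\|U^*\sigma U)&=\hS_f(\lambda^\downarrow(\rho)\|\lambda^\downarrow(\sigma)),\\
\max_U\hS_f(\rho\|U^*\sigma U)&=\hS_f(\lambda^\downarrow(\rho)\|\lambda^\uparrow(\sigma)).
\end{aligned}
\end{equation}
For faithful states and nonaffine $f$, the revised version of \cite{NNL} also lists all global optimizers.

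These results describe the bottom and the top of \eqref{eq:objective}. Our aim is to describe what lies between them.

First, we show that \emph{every} pairing of the eigenvalues solves a constrained maximization problem, a constrained minimization problem and a minimax problem (Theorem \ref{thm:minimax}). The constraints bound the ranks of corner submatrices of $U$, so they define Schubert varieties. The two cases with no constraint contain \eqref{eq:NNL}. The theorem applies to all states when $D$ satisfies data processing, and to faithful states when $D=\hS_f$ with $f$ convex. The constraints are the weakest ones that work for all spectra and all divergences (Theorem \ref{thm:order}).

Second, for faithful states and strictly convex $f\in C^1$, we find all critical points of $\hS_f$ on the orbit and prove that its local extrema are global (Theorems \ref{thm:critical} and \ref{thm:local}). The latter conclusion also holds for the strict divergences of Section \ref{sec:order}, which include Umegaki's relative entropy.

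Third, for faithful states and continuous $D$ of either kind, we determine the homotopy type of every strict sublevel and superlevel set in the flag manifold (Theorem \ref{thm:topology}). It depends only on the $n!$ classical values.

The models for these statements are linear. They are the extremal principle of Hersch and Zwahlen \cite{HZ,HR}, recently extended by Zhou \cite{Zh} to monotone functions of the eigenvalues of a compression, and the Morse theory of $U\mapsto\Tr(AU^*BU)$ \cite{DKV,Bro}. Local minimizers on unitary orbits are also known to be global in problems of Lidskii type \cite{MRS,CRR}. Those problems involve the spectrum of a single sum or product, and a general divergence is not of this form. We use three devices to handle it. The first compares Matsumoto's reverse test \cite{Mat} with the infimum in Olson's spectral order \cite{Ol}. The second is a direction, suggested by the Toda flows \cite{DNT}, in which $\hS_f$ increases for all strictly convex $f\in C^1$ at once. The third is a flow on the orbit that is implemented by quantum channels fixing $\rho$.

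Section \ref{sec:prelim} recalls what we need about the comparison of pairs of states, Schubert varieties and matrix derivatives. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:conclusion} compares them with related work and discusses the hypotheses.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $n\ge2$. We write $\mathbb M_n$, $\mathbb U_n$, $\mathbb D_n$ and $\mathbb D_n^+$ for the complex $n\times n$ matrices, the unitaries, the states and the faithful states. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. We put $\{A,B\}=AB+BA$, and $P_L$ is the orthogonal projection onto a subspace $L$. Vectors in $\mathbb R^n$ are identified with diagonal matrices in the standard basis $e_1,\dots,e_n$.

For a permutation $w\in\Sn$, let $\ell(w)$ be its number of inversions, and put
\[
b_w=(b_{w(1)},\dots,b_{w(n)}),\qquad r_w(i,j)=\#\{k\le i:\ w(k)\le j\}\quad(0\le i,j\le n).
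\]
The order-reversing permutation is $w_0$. In the Bruhat order, $v\le w$ means that $r_v(i,j)\ge r_w(i,j)$ for all $i,j$.

\subsection{Comparison of pairs of states}\label{sec:order}
A \emph{channel} is a completely positive trace-preserving map on $\mathbb M_n$. We write $(\rho,\sigma)\succeq(\rho',\sigma')$ if some channel sends $\rho$ to $\rho'$ and $\sigma$ to $\sigma'$. This relation is transitive. It is also closed, because the channels form a compact set.

A \emph{monotone divergence} is any function $D:\mathbb D_n\times\mathbb D_n\to(-\infty,+\infty]$ such that
\begin{equation}\label{eq:DPI}
(\rho,\sigma)\succeq(\rho',\sigma')\quad\Longrightarrow\quad D(\rho\|\sigma)\ge D(\rho'\|\sigma').
\end{equation}
It is automatically invariant under simultaneous unitary conjugation. The maximal divergences with $f$ operator convex are examples. The one with $f(x)=x^2$ will be denoted by $Q$, so that
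\[
Q(\rho\|\sigma)=\Tr\rho^2\sigma^{-1}\qquad(\sigma\in\mathbb D_n^+).
\]
We call a monotone divergence \emph{strict} if the inequality in \eqref{eq:DPI} is strict whenever the four states are faithful and $Q(\rho\|\sigma)>Q(\rho'\|\sigma')$. Since $Q$ is monotone, $D$ is strict if, for faithful states, equality in \eqref{eq:DPI} forces reversibility, that is, $(\rho',\sigma')\succeq(\rho,\sigma)$. This covers Umegaki's relative entropy, the Petz--R\'enyi divergences of order $\alpha\in(0,1)\cup(1,2)$ \cite{HM}, and the sandwiched R\'enyi divergences of order $\alpha\in(1,\infty)$ \cite{Je}.

\begin{lemma}[Blackwell \cite{Bl}; see also {\cite[Ch.~14]{MOA}}]\label{lem:blackwell}
For probability vectors $p,q,p',q'$ with positive entries, the following are equivalent:
\begin{enumerate}
\item[(i)] $(p,q)\succeq(p',q')$;
\item[(ii)] $p'=Mp$ and $q'=Mq$ for a column-stochastic matrix $M$;
\item[(iii)] $\sum_k(p_k-tq_k)_+\ge\sum_k(p'_k-tq'_k)_+$ for all $t>0$.
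\end{enumerate}
They imply $S_f(p\|q)\ge S_f(p'\|q')$ for convex $f$. This inequality is strict if $f$ is strictly convex and $Q(p\|q)>Q(p'\|q')$.
\end{lemma}

The last assertion is the equality case of Jensen's inequality. Equality forces $p_k/q_k=p_i'/q_i'$ whenever $M_{ik}>0$, and then the two values of $Q$ agree.

For $\rho,\tau\in\mathbb D_n^+$, write $\tau^{-1/2}\rho\tau^{-1/2}=\sum_kx_ku_ku_k^*$ with $u_1,\dots,u_n$ orthonormal, and put
\[
q_k=u_k^*\tau u_k,\qquad p_k=x_kq_k.
\]
We call $(p,q)$ the \emph{reverse test} of $(\rho,\tau)$; the construction is Matsumoto's \cite{Mat}, and the choice of eigenbasis will not matter. The channel $Y\mapsto\sum_kY_{kk}\,q_k^{-1}\tau^{1/2}u_ku_k^*\tau^{1/2}$ and formula \eqref{eq:def} give
\begin{equation}\label{eq:reverse}
(p,q)\succeq(\rho,\tau),\qquad \hS_f(\rho\|\tau)=S_f(p\|q)\quad\text{for every }f.
\end{equation}

\subsection{Flags and Schubert varieties}
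Let $\Fl$ be the compact manifold of complete flags $F=(F_0\subset F_1\subset\dots\subset F_n)$ in $\mathbb C^n$, where $\dim F_j=j$. Define flags $E$ and $F^w$ by
\[
E_i=\spn\{e_k:k\le i\},\qquad F^w_j=\spn\{e_k:w(k)\le j\}.
\]
The map $U\mapsto U^*E$ is a fibre bundle $\mathbb U_n\to\Fl$ whose fibres are tori. For $G\in\Fl$, the \emph{Schubert variety} and the \emph{opposite Schubert variety} of $w$ are
\begin{align*}
\Omega_w(G)&=\{F:\ \dim(G_i\cap F_j)\ge r_w(i,j)\text{ for all }i,j\},\\
\Omega^w(G)&=\{F:\ \dim(G_i^\perp\cap F_j)\ge j-r_w(i,j)\text{ for all }i,j\}.
\end{align*}
The second condition says that $\rank(P_{G_i}P_{F_j})\le r_w(i,j)$. Hence it is equivalent to
\begin{equation}\label{eq:opposite}
\dim(G_i\cap F_j^\perp)\ge i-r_w(i,j).
\end{equation}
We abbreviate $\Omega_w=\Omega_w(E)$ and $\Omega^w=\Omega^w(E)$. In matrix terms, $U^*E\in\Omega_w$ means that each lower left $(n-j)\times i$ corner of $U$ has rank at most $i-r_w(i,j)$. Likewise, $U^*E\in\Omega^w$ means that each upper left $j\times i$ corner has rank at most $r_w(i,j)$. Note that $F^w\in\Omega_w\cap\Omega^w$ and $\Omega_{w_0}=\Omega^{\id}=\Fl$.

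We use the Bruhat decomposition in the following standard forms (see \cite[Ch.~10]{Fu} and \cite{DKV}).
\begin{enumerate}
\item[(B1)] For any flags $G,F$ there are a basis $v_1,\dots,v_n$ and a permutation $u$ with $G_i=\spn\{v_k:k\le i\}$ and $F_j=\spn\{v_k:u(k)\le j\}$. Thus $\dim(G_i\cap F_j)=r_u(i,j)$. We call $u$ the \emph{position} of $F$ relative to $G$. The pairs in position $w_0$ are dense.
\item[(B2)] The flags in position $u$ relative to $E$ form a cell of real dimension $2\ell(u)$. These cells make $\Fl$ a CW complex, and $\Omega_w$ is the subcomplex of cells with $u\le w$. There is a second such decomposition, with cells of dimension $n(n-1)-2\ell(u)$, in which $\Omega^w$ is the subcomplex of cells with $u\ge w$.
\end{enumerate}
The next fact is also classical.

\begin{lemma}\label{lem:meet}
$\Omega_w(G)\cap\Omega^w(G')\neq\emptyset$ for all flags $G,G'$.
\end{lemma}
\begin{proof}
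By (B1), for a dense set of pairs $(G,G')$ there is a basis with $G_i=\spn\{v_k:k\le i\}$ and $(G'_i)^\perp=\spn\{v_k:k>i\}$. Then the flag $F_j=\spn\{v_k:w(k)\le j\}$ lies in both varieties. The general case follows because the defining conditions are closed in $(G,G',F)$ and $\Fl$ is compact.
\end{proof}

\subsection{Derivatives of matrix functions}
We write $f[x,y]$ and $f[x,y,z]$ for divided differences. If $f\in C^m(0,+\infty)$, then $X\mapsto f(X)$ is $C^m$ on the positive definite matrices. At $X=\diag(x)$, the Daleckii--Krein formulas \cite[Section 2.3]{Hi} state that its derivative is the entrywise product $H\mapsto L\circ H$ with $L_{ij}=f[x_i,x_j]$, and that for $m\ge2$
\begin{equation}\label{eq:DK}
f(X+H)_{ii}=f(x_i)+f'(x_i)H_{ii}+\sum_jf[x_i,x_i,x_j]\,|H_{ij}|^2+o(\|H\|^2).
\end{equation}

\section{Main results}\label{sec:main}

Let $a=\lambda^\downarrow(\rho)$ and $b=\lambda^\downarrow(\sigma)$ be the eigenvalues in nonincreasing order, and set $a_{n+1}=b_{n+1}=0$. Repeated eigenvalues are allowed. After multiplying $U$ on both sides by fixed unitaries, we may and do assume that $\rho=\diag(a)$ and $\sigma=\diag(b)$. The state $U^*\sigma U$ then depends only on the flag $F=U^*E$. We put
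\[
\sigma_F=U^*\sigma U=\sum_{j=1}^n(b_j-b_{j+1})P_{F_j},\qquad g(F)=D(\rho\|\sigma_F),\qquad D_w=g(F^w)=D(a\|b_w).
\]
We consider two settings:
\begin{enumerate}
\item[(M)] $D$ is a monotone divergence, and $\rho,\sigma$ are arbitrary states;
\item[(C)] $D=\hS_f$ with $f:(0,+\infty)\to\mathbb R$ convex, and $\rho,\sigma$ are faithful.
\end{enumerate}

\begin{theorem}\label{thm:minimax}
Assume {\rm(M)} or {\rm(C)}. For every $w\in\Sn$,
\begin{equation}\label{eq:schubert}
\max_{F\in\Omega_w}D(\rho\|\sigma_F)=D(a\|b_w)=\min_{F\in\Omega^w}D(\rho\|\sigma_F),
\end{equation}
and
\begin{equation}\label{eq:minimax}
\min_{G\in\Fl}\ \sup_{F\in\Omega_w(G)}D(\rho\|\sigma_F)=D(a\|b_w)=\max_{G\in\Fl}\ \inf_{F\in\Omega^w(G)}D(\rho\|\sigma_F).
\end{equation}
\end{theorem}

The cases $w=\id$ and $w=w_0$ contain \eqref{eq:NNL}. To illustrate the others, let $n=3$. The maximum over the unitaries with $U_{31}=0$ is $D(a\|(b_2,b_3,b_1))$, and the minimum over those with $U_{11}=0$ is $D(a\|(b_2,b_1,b_3))$.

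The Schubert varieties are exactly the sets on which the underlying comparison of pairs holds for all spectra.

\begin{theorem}\label{thm:order}
Let $F\in\Fl$ and $w\in\Sn$.
\begin{enumerate}
\item[(i)] $F\in\Omega_w$ if and only if $(a,b_w)\succeq(\rho,\sigma_F)$ for all nonincreasing probability vectors $a,b$.
\item[(ii)] $F\in\Omega^w$ if and only if $(\rho,\sigma_F)\succeq(a,b_w)$ for all nonincreasing probability vectors $a,b$.
\end{enumerate}
\end{theorem}

The next two theorems are local.

\begin{theorem}\label{thm:critical}
Let $\rho,\sigma$ be faithful and let $f\in C^1(0,+\infty)$ be strictly convex. Then $U$ is a critical point of $U\mapsto\hS_f(\rho\|U^*\sigma U)$ if and only if $U^*\sigma U$ commutes with $\rho$. If moreover $f\in C^2$ and $f''>0$, then the Hessian is indefinite at every critical point that is neither a global minimizer nor a global maximizer.
\end{theorem}

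\begin{theorem}\label{thm:local}
Let $\rho,\sigma$ be faithful. Let $D$ be a strict monotone divergence, or let $D=\hS_f$ with $f\in C^1(0,+\infty)$ strictly convex. For the function \eqref{eq:objective}, the following are equivalent:
\begin{enumerate}
\item[(i)] $U$ is a local minimizer (resp.\ maximizer);
\item[(ii)] $U$ is a global minimizer (resp.\ maximizer);
\item[(iii)] in some orthonormal basis, $(\rho,U^*\sigma U)$ is the diagonal pair $(a,b)$ (resp.\ $(a,b_{w_0})$).
\end{enumerate}
\end{theorem}

The last theorem requires neither strictness nor differentiability.

\begin{theorem}\label{thm:topology}
Let $\rho,\sigma$ be faithful. Let $D$ be a monotone divergence that is finite and continuous on $\mathbb D_n^+\times\mathbb D_n^+$, or let $D=\hS_f$ with $f$ convex. For every $\gamma\in\mathbb R$, the inclusions
\[
\bigcup_{D_w<\gamma}\Omega_w\ \subset\ \{F\in\Fl:g(F)<\gamma\},\qquad
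\bigcup_{D_w>\gamma}\Omega^w\ \subset\ \{F\in\Fl:g(F)>\gamma\}
\]
are homotopy equivalences. In particular, these sets are connected and simply connected when nonempty, and $\{g<\gamma\}$ has Poincar\'e polynomial $\sum_{D_w<\gamma}z^{2\ell(w)}$.
\end{theorem}

We give two consequences in terms of $U$. The first concerns unitaries that couple only nearby levels.

\begin{corollary}
Assume {\rm(M)} or {\rm(C)}, and let $m\ge0$ be an integer. Among the unitaries with $U_{jk}=0$ for $|j-k|>m$, the maximum of $D(\rho\|U^*\sigma U)$ is attained at a permutation matrix.
\end{corollary}
\begin{proof}
For $F=U^*E$, the constraint says that $E_k\subset F_{k+m}$ and $F_k\subset E_{k+m}$ for $k\le n-m$. It therefore depends only on the position $w$ of $F$ relative to $E$. So the permutation matrix with flag $F^w$ satisfies the constraint whenever $U$ does. Since $F\in\Omega_w$, we have $g(F)\le g(F^w)$ by \eqref{eq:schubert}.
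\end{proof}

The second sharpens the description of the range as an interval in \cite[Corollary 3.3]{NNL}.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:topology}, the set $\{U\in\mathbb U_n:D(\rho\|U^*\sigma U)=\gamma\}$ is nonempty and connected for every $\gamma\in[D_{\id},D_{w_0}]$.
\end{corollary}
\begin{proof}
For $\epsilon>0$, the nonempty connected open sets $\{g<\gamma+\epsilon\}$ and $\{g>\gamma-\epsilon\}$ cover $\Fl$. The manifold $\Fl$ is connected and $H_1(\Fl)=0$, so their intersection is nonempty and connected by the Mayer--Vietoris sequence. The closures of these intersections are nested compact connected sets, and their common part is $\{g=\gamma\}$. This set is therefore nonempty and connected. So is its preimage in $\mathbb U_n$, because the fibres are tori.
\end{proof}

\section{Proof of main results}\label{sec:proofs}

We establish six claims and then deduce the theorems. The first two give the comparisons on Schubert varieties.

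\begin{claim}\label{cl:upper}
Let $\rho,\sigma$ be faithful, let $F\in\Omega_w$, and let $(p,q)$ be the reverse test of $(\rho,\sigma_F)$. Then $(a,b_w)\succeq(p,q)\succeq(\rho,\sigma_F)$.
\end{claim}
\begin{proof}
Put $\tau=\sigma_F$ and fix $t>0$. Since $(x-y)_+=x-\min(x,y)$, by Lemma \ref{lem:blackwell} and \eqref{eq:reverse} it suffices to prove
\begin{equation}\label{eq:min}
\sum_k\min(a_k,tb_{w(k)})\le\sum_k\min(p_k,tq_k).
\end{equation}
We place the trace of the spectral-order infimum \cite{Ol} of $\rho$ and $t\tau$ between the two sides.

For $s\ge0$, let $i(s)=\#\{k:a_k>s\}$ and $j(s)=\#\{k:tb_k>s\}$. The spectral subspaces of $\rho$ and $t\tau$ for $(s,\infty)$ are $E_{i(s)}$ and $F_{j(s)}$. Let $R_s$ be the projection onto their intersection, and set $C=\int_0^\infty R_s\,ds$. Because $F\in\Omega_w$,
\[
\Tr R_s\ge r_w(i(s),j(s))=\#\{k:\min(a_k,tb_{w(k)})>s\}.
\]
Hence $\Tr C$ is at least the left side of \eqref{eq:min}. The projections $R_s$ decrease in $s$, so
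\[
C^2=\int_0^\infty2sR_s\,ds\le\int_0^\infty2sP_{E_{i(s)}}\,ds=\rho^2.
\]
Similarly $C^2\le(t\tau)^2$. Thus $C\rho^{-1}$ and $C(t\tau)^{-1}$ are contractions.

Let $X=\tau^{-1/2}\rho\tau^{-1/2}$ and $\Pi=\tau^{-1/2}\mathbf 1_{(t,\infty)}(X)\tau^{1/2}$. The matrices
\[
Y_1=t\tau\Pi=t\,\tau^{1/2}\mathbf 1_{(t,\infty)}(X)\tau^{1/2},\qquad
Y_2=\rho(I-\Pi)=\tau^{1/2}X\mathbf 1_{(0,t]}(X)\tau^{1/2}
\]
are positive semidefinite, and $C=C(t\tau)^{-1}Y_1+C\rho^{-1}Y_2$. For a contraction $M$ and $Y\ge0$ we have $|\Tr MY|\le\Tr Y$. Therefore
\[
\Tr C\le\Tr Y_1+\Tr Y_2=\sum_{x_k>t}tq_k+\sum_{x_k\le t}p_k=\sum_k\min(p_k,tq_k).\qedhere
\]
\end{proof}

\begin{claim}\label{cl:lower}
Let $\rho,\sigma$ be faithful, let $F\in\Omega^w$, and let $(p,q)$ be the reverse test of $(\rho,\sigma_F)$. Then $(p,q)\succeq(\rho,\sigma_F)\succeq(a,b_w)$.
\end{claim}
\begin{proof}
The first relation is \eqref{eq:reverse}. Apply (B1) to $E$ and the flag $(F_{n-j}^\perp)_j$. This gives a basis $v_1,\dots,v_n$ and a permutation $u$ with
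\[
E_i=\spn\{v_k:k\le i\},\qquad F_j^\perp=\spn\{v_k:u(k)>j\}.
\]
Then $\dim(E_i\cap F_j^\perp)=i-r_u(i,j)$, so \eqref{eq:opposite} gives $r_w\ge r_u$. Thus $F^w\in\Omega_u$, and $(a,b_u)\succeq(a,b_w)$ by Claim \ref{cl:upper}. It remains to show that $(\rho,\sigma_F)\succeq(a,b_u)$.

For $J\subset\{1,\dots,n\}$, let $P$ be the projection onto $\spn\{v_k:k\in J\}$. Since $\Tr P_LP_{L'}\ge\dim(L\cap L')$ for any subspaces $L,L'$,
\[
\Tr P_{E_i}P\ge\#\{k\in J:k\le i\},\qquad
\Tr P_{F_j}P=|J|-\Tr P_{F_j^\perp}P\le\#\{k\in J:u(k)\le j\}.
\]
Summing with the weights $a_i-a_{i+1}$ and $b_j-b_{j+1}$, we obtain the Hersch--Zwahlen inequalities
\begin{equation}\label{eq:HZ}
\Tr\rho P\ge\sum_{k\in J}a_k,\qquad\Tr\sigma_FP\le\sum_{k\in J}b_{u(k)}.
\end{equation}
List the $v_k$ in nonincreasing order of $a_k/b_{u(k)}$, and let $z_1,\dots,z_n$ be the Gram--Schmidt orthonormalization of this list. Measurement in this basis is a channel sending $(\rho,\sigma_F)$ to the pair $p'_m=z_m^*\rho z_m$, $q'_m=z_m^*\sigma_Fz_m$. For $t>0$, the set $J=\{k:a_k>tb_{u(k)}\}$ is an initial segment of the list, so its projection is $P=\sum_{m\le|J|}z_mz_m^*$. By \eqref{eq:HZ},
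\[
\sum_m(p'_m-tq'_m)_+\ge\Tr(\rho-t\sigma_F)P\ge\sum_k(a_k-tb_{u(k)})_+.
\]
Lemma \ref{lem:blackwell} now gives $(p',q')\succeq(a,b_u)$.
\end{proof}

We turn to the derivatives of $\hS_f$. By unitary invariance, rotating the second state by $e^{-K}$ has the same effect as rotating the first by $e^K$.

\begin{claim}\label{cl:ascent}
Let $\rho,\tau\in\mathbb D_n^+$ with $[\rho,\tau]\ne0$. There is a skew-Hermitian $K$ such that, for every strictly convex $f\in C^1(0,+\infty)$,
\[
\Delta:=\frac{d}{d\theta}\hS_f(e^{\theta K}\rho e^{-\theta K}\|\tau)\Big|_{\theta=0}>0.
\]
\end{claim}
\begin{proof}
Choose a unitary $W$ for which $X=W^*\tau^{-1/2}\rho\tau^{-1/2}W=\diag(x)$. Put $T=\tau^{1/2}W$ and $\Gamma=T^*T>0$. Then $\tau=TT^*$, $\rho=TXT^*$, and
\[
\hS_f(\rho'\|\tau)=\Tr\big[\Gamma f\big(T^{-1}\rho'(T^*)^{-1}\big)\big]\qquad(\rho'\in\mathbb D_n^+).
\]
Define skew-Hermitian matrices $\kappa$ and $K$ by
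\[
\kappa_{ij}=\sgn(x_j-x_i)\,(\Gamma^{-1})_{ij},\qquad K=T\kappa T^*.
\]
We have $T^{-1}[K,\rho](T^*)^{-1}=\kappa\Gamma X-X\Gamma\kappa$. With $L_{ij}=f[x_i,x_j]$, it follows that
\[
\Delta=\Tr\big[(L\circ\Gamma)(\kappa\Gamma X-X\Gamma\kappa)\big]=\sum_{i,j,k}\kappa_{ij}\Gamma_{jk}x_k\Gamma_{ki}(L_{ki}-L_{kj}).
\]
By strict convexity, $y\mapsto f[x_k,y]$ is strictly increasing. Hence
\begin{equation}\label{eq:Delta}
\Delta=-\sum_kx_k\sum_{i,j}|L_{ki}-L_{kj}|\,M^{(k)}_{ij},\qquad M^{(k)}_{ij}=\Gamma_{ki}(\Gamma^{-1})_{ij}\Gamma_{jk}.
\end{equation}

Fix $k$. The matrix $M^{(k)}$ is Hermitian, and its $i$-th row has sum $\Gamma_{ki}\delta_{ik}$, which vanishes for $i\ne k$. Let $J$ be a set of indices with $k\notin J$, and let $y_j=\mathbf 1_J(j)\Gamma_{jk}$. Then
\begin{equation}\label{eq:cut}
-\sum_{i,j}|\mathbf 1_J(i)-\mathbf 1_J(j)|\,M^{(k)}_{ij}=2\sum_{i,j\in J}M^{(k)}_{ij}=2y^*\Gamma^{-1}y\ge\frac2{\|\Gamma\|}\sum_{j\in J}|\Gamma_{jk}|^2.
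\end{equation}
For $s\in\mathbb R$, let $J(s)$ be the set of those $j$ for which exactly one of $L_{kj}$ and $L_{kk}$ exceeds $s$. Then $k\notin J(s)$ and
\[
\int_{\mathbb R}|\mathbf 1_{J(s)}(i)-\mathbf 1_{J(s)}(j)|\,ds=|L_{ki}-L_{kj}|.
\]
Integrating \eqref{eq:cut} over $s$ and using \eqref{eq:Delta}, we get
\[
\Delta\ge\frac2{\|\Gamma\|}\sum_{j,k}x_k\,|L_{kj}-L_{kk}|\,|\Gamma_{jk}|^2.
\]
If the right side were zero, then $\Gamma_{jk}=0$ whenever $x_j\ne x_k$. This would give $[\rho,\tau]=T[X,\Gamma]T^*=0$, contrary to the hypothesis.
\end{proof}

\begin{claim}\label{cl:hessian}
Let $\rho=\diag(a)$ and $\tau=\diag(c)$ be faithful, and let $x_i=a_i/c_i$. For $f\in C^1$, the function $K\mapsto\hS_f(e^K\rho e^{-K}\|\tau)$ on skew-Hermitian matrices is stationary at $0$. For $f\in C^2$, it equals
\[
S_f(a\|c)+\sum_{i<j}\frac{(a_i-a_j)(c_i-c_j)}{c_ic_j}\big(a_if[x_i,x_i,x_j]+a_jf[x_i,x_j,x_j]\big)|K_{ij}|^2+o(\|K\|^2).
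\]
\end{claim}
\begin{proof}
The function is $\sum_ic_if(X+H)_{ii}$, where $X=\diag(x)$ and $H=\tau^{-1/2}(e^K\rho e^{-K}-\rho)\tau^{-1/2}$. Up to terms $O(\|K\|^3)$,
\[
c_iH_{ii}=\sum_j(a_j-a_i)|K_{ij}|^2,\qquad c_i|H_{ij}|^2=\frac{(a_i-a_j)^2}{c_j}|K_{ij}|^2.
\]
The first relation gives stationarity. For $f\in C^2$ and $i<j$, put $\alpha=f[x_i,x_i,x_j]$ and $\beta=f[x_i,x_j,x_j]$, so that $f'(x_i)-f'(x_j)=(x_i-x_j)(\alpha+\beta)$. By \eqref{eq:DK}, the coefficient of $|K_{ij}|^2$ is
\[
(a_i-a_j)\Big[(a_i-a_j)\Big(\frac\alpha{c_j}+\frac\beta{c_i}\Big)-\Big(\frac{a_i}{c_i}-\frac{a_j}{c_j}\Big)(\alpha+\beta)\Big]
=(a_i-a_j)\Big(\frac1{c_j}-\frac1{c_i}\Big)(a_i\alpha+a_j\beta).\qedhere
\]
\end{proof}

For a general monotone divergence there is no formula to differentiate. The following flow takes the place of Claim \ref{cl:ascent}. Put $h(F)=Q(\rho\|\sigma_F)$.

\begin{claim}\label{cl:flow}
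Let $\rho,\sigma$ be faithful. There is a smooth vector field $\xi$ on $\Fl$, with flow $\phi_t$, such that:
\begin{enumerate}
\item[(i)] $(\rho,\sigma_F)\succeq(\rho,\sigma_{\phi_t(F)})$ for all $F$ and all $t\ge0$;
\item[(ii)] $\xi(F)=0$ if $[\rho,\sigma_F]=0$, and $(\xi h)(F)<0$ otherwise.
\end{enumerate}
\end{claim}
\begin{proof}
For $\tau=\sigma_F$, put
\[
V=\tau^{1/2}\rho^{-1/2},\qquad N=V^*V,\qquad\mathcal D(Y)=VYV^*-\tfrac12\{N,Y\}.
\]
The reason for this choice is that $V\omega^{1/2}$ is Hermitian both for $\omega=\rho$ and for $\omega=\tau$. In both cases $V\omega V^*=\omega^{1/2}N\omega^{1/2}$. In an eigenbasis of $\omega$, with eigenvalues $\omega_i$, this gives
\[
\mathcal D(\omega)_{ij}=-\tfrac12\big(\sqrt{\omega_i}-\sqrt{\omega_j}\big)^2N_{ij}.
\]
Let $K_\omega$ be the unique solution of $\{\omega^{1/2},K_\omega\}=\frac12[\omega^{1/2},N]$. It is skew-Hermitian and depends smoothly on $F$. In the same basis,
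\[
(K_\omega)_{ij}=\frac12\,\frac{\sqrt{\omega_i}-\sqrt{\omega_j}}{\sqrt{\omega_i}+\sqrt{\omega_j}}\,N_{ij},
\]
and therefore $\mathcal D(\omega)=[K_\omega,\omega]$. So the map $\mathcal L_F=\mathcal D-[K_\rho,\,\cdot\,]$ satisfies
\begin{equation}\label{eq:lindblad}
\mathcal L_F(\rho)=0,\qquad\mathcal L_F(\tau)=[K_\tau-K_\rho,\tau].
\end{equation}
It is of Lindblad form, so $e^{s\mathcal L_F}$ is a channel for $s\ge0$ \cite{Li}. Define
\[
\xi(F)=\frac d{ds}e^{s(K_\tau-K_\rho)}F\Big|_{s=0}.
\]

Fix $F$, and let $\Phi_t$ solve $\dot\Phi_t=\mathcal L_{\phi_t(F)}\Phi_t$, with $\Phi_0$ the identity map. For $t\ge0$, the map $\Phi_t$ is a limit of products of maps $e^{s\mathcal L_{F'}}$ with $s\ge0$, so it is a channel. By \eqref{eq:lindblad}, both the constant curve $\rho$ and the curve $\sigma_{\phi_t(F)}$ solve $\dot Y=\mathcal L_{\phi_t(F)}(Y)$. Hence $\Phi_t(\rho)=\rho$ and $\Phi_t(\sigma_F)=\sigma_{\phi_t(F)}$, which proves (i).

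If $[\rho,\tau]=0$, then $K_\rho=K_\tau=0$ and $\xi(F)=0$. In general, $(\xi h)(F)$ is the derivative of $Q$ at $(\rho,\tau)$ in the direction $(\mathcal L_F(\rho),\mathcal L_F(\tau))$. By unitary invariance, we may replace $\mathcal L_F$ by $\mathcal D$. With $Z=\rho\tau^{-1}$, this gives
\[
(\xi h)(F)=\Tr\big[\mathcal D(\rho)(Z+Z^*)-\mathcal D(\tau)Z^*Z\big].
\]
We have $\{\rho,Z+Z^*\}-\{\tau,Z^*Z\}=2Z\tau Z^*$ and $Z\tau=\tau Z^*=\rho$. Consequently
\begin{align*}
(\xi h)(F)&=\Tr\big[V\rho V^*(Z+Z^*)-V\tau V^*Z^*Z-NZ\tau Z^*\big]\\
&=-\big\|(VZ-ZV)\tau^{1/2}\big\|_2^2.
\end{align*}
Suppose that $VZ=ZV$. Since $VZ=\tau^{1/2}V^{-1}\tau^{-1/2}$ and $ZV=\rho^{1/2}V^{-1}\rho^{-1/2}$, we get $V^*V^{-1}=V^{-1}V^*$, so $V$ is normal. As a product of two positive definite matrices, $V$ has positive spectrum. It is therefore Hermitian, which means that $\rho$ and $\tau$ commute. This proves (ii).
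\end{proof}

Call a smooth function on $\Fl$ \emph{standard} if its critical points are exactly the flags $F^w$, and each $F^w$ is nondegenerate of index $2\ell(w)$.

\begin{claim}\label{cl:approx}
Under the hypotheses of Theorem \ref{thm:topology}, $g$ is a uniform limit of standard functions.
\end{claim}
\begin{proof}
Since $D$ is uniformly continuous on compact sets of faithful pairs, we may perturb the spectra and assume that $a$ and $b$ are strictly decreasing. Then $[\rho,\sigma_F]=0$ exactly when $F$ belongs to $\mathcal Z=\{F^w:w\in\Sn\}$. Near $F^w$, the flags $e^{-K}F^w$, with $K$ skew-Hermitian and zero on the diagonal, are parametrized by the complex coordinates $K_{ij}$, $i<j$. For $i<j$, the product $(a_i-a_j)(b_{w(i)}-b_{w(j)})$ is nonzero, and it is negative exactly when $w(i)>w(j)$. By Claims \ref{cl:ascent} and \ref{cl:hessian}, the function $F\mapsto\hS_f(\rho\|\sigma_F)$ is therefore standard whenever $f$ is smooth and $f''>0$. In particular, $h$ is standard.

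The spectrum of $\sigma_F^{-1/2}\rho\sigma_F^{-1/2}$ always lies in $[a_n/b_1,a_1/b_n]$. On this interval, any convex $f:(0,+\infty)\to\mathbb R$ is a uniform limit of smooth functions with positive second derivative. This settles the case $D=\hS_f$.

Now let $D$ be monotone. By Claim \ref{cl:flow}, $g$ is nonincreasing along the flow $\phi_t$, which fixes $\mathcal Z$ pointwise. We smooth $g$ by averaging along the flow, as is customary for Lyapunov functions. Let $\epsilon>0$. Choose a continuous nondecreasing $\chi:\mathbb R\to\mathbb R$ with $|\chi(s)-s|\le\epsilon$ that is constant near each $D_w$. Then $g_1=\chi\circ g$ is nonincreasing along the flow, and it is locally constant on a neighbourhood of the closure of some open set $O\supset\mathcal Z$. Choose $\delta>0$ such that $|g_1\circ\phi_t-g_1|\le\epsilon$ for $0\le t\le\delta$. The set
\[
O'=\{F:\phi_t(F)\in O\text{ for }0\le t\le\delta\}
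\]
is an open neighbourhood of $\mathcal Z$. By compactness, there is $\mu>0$ with $\xi h\le-\mu$ outside $O'$.

Take $0<\eta<\min(\epsilon,\epsilon\delta\mu/2)$. Using a partition of unity, choose a smooth $g_2$ with $|g_2-g_1|\le\eta$ on $\Fl$ and $g_2=g_1$ on $O$. Set
\[
\tilde g=\frac1\delta\int_0^\delta g_2\circ\phi_t\,dt+\epsilon h.
\]
On $O'$, the difference $\tilde g-\epsilon h$ equals $g_1$ and so is locally constant. Outside $O'$,
\[
\xi\tilde g=\frac{g_2\circ\phi_\delta-g_2}\delta+\epsilon\,\xi h\le\frac{2\eta}\delta-\epsilon\mu<0.
\]
Hence $\tilde g$ is standard. Finally, $|\tilde g-g|\le(3+\max h)\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:order}}]
For faithful states, the ``only if'' parts are Claims \ref{cl:upper} and \ref{cl:lower}. For arbitrary states, replace $a_k$ and $b_k$ by $(1-\epsilon)a_k+\epsilon/n$ and $(1-\epsilon)b_k+\epsilon/n$, keep $F$ fixed, and use that $\succeq$ is closed.

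For the converses, fix $1\le i,j\le n$. Put $P=P_{E_i}$, $R=P_{F_j}$ and $R_0=P_{F^w_j}$. The projections $P$ and $R_0$ commute, and $\Tr PR_0=r_w(i,j)$. For $0\le s<1$, choose the spectra so that
\[
\rho=\frac Pi,\qquad\sigma_F=\frac{R+sI}{j+ns},\qquad b_w=\frac{R_0+sI}{j+ns}.
\]

In (i), take $s=0$. There is a channel with $\Phi(P)=P$ and $\Phi(R_0)=R$. Then $0\le\Phi(PR_0)\le P$ and $\Phi(PR_0)\le R$. So $\Phi(PR_0)$ is a positive contraction with range in $E_i\cap F_j$ and trace $r_w(i,j)$. Hence $\dim(E_i\cap F_j)\ge r_w(i,j)$.

In (ii), there is a channel sending $P-R-sI$ to $P-R_0-sI$. A channel does not increase the trace of the positive part, so
\[
\Tr(P-R-sI)_+\ge\Tr(P-R_0-sI)_+=(1-s)\big(i-r_w(i,j)\big).
\]
For $s$ close to $1$, the left side is $1-s$ times the multiplicity of $1$ as an eigenvalue of $P-R$. This multiplicity is $\dim(E_i\cap F_j^\perp)$, and \eqref{eq:opposite} follows.
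\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:minimax}}]
We have $g\le D_w$ on $\Omega_w$ and $g\ge D_w$ on $\Omega^w$. In case (M), this follows from Theorem \ref{thm:order}. In case (C), it follows from Claims \ref{cl:upper} and \ref{cl:lower}, formula \eqref{eq:reverse}, and Lemma \ref{lem:blackwell} applied to the classical pairs $(p,q)$ and $(a,b_w)$. Both bounds are attained at $F^w$, which proves \eqref{eq:schubert}.

By Lemma \ref{lem:meet}, every $\Omega_w(G)$ meets $\Omega^w$ and every $\Omega^w(G)$ meets $\Omega_w$. Therefore
\[
\sup_{\Omega_w(G)}g\ \ge\ D_w\ \ge\ \inf_{\Omega^w(G)}g.
\]
Both inequalities are equalities for $G=E$, which proves \eqref{eq:minimax}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:critical} and Theorem \ref{thm:local}}]
Let $F=U^*E$. If $\sigma_F$ commutes with $\rho$, we conjugate by a unitary commuting with $\rho$ and assume that $\sigma_F=\diag(c)$, where $c=b_w$ for some $w$. Put $d_{ij}=(a_i-a_j)(c_i-c_j)$. If all $d_{ij}\ge0$, a permutation of the basis turns $(a,c)$ into $(a,b)$. If all $d_{ij}\le0$, a permutation turns it into $(a,b_{w_0})$. By Theorem \ref{thm:minimax}, these pairs give the global minimum and maximum. Theorem \ref{thm:critical} now follows from Claims \ref{cl:ascent} and \ref{cl:hessian}. In Theorem \ref{thm:local}, only (i)$\Rightarrow$(iii) remains to be proved.

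Let $U$ be a local extremizer, so that $F$ is a local extremizer of $g$. Then $[\rho,\sigma_F]=0$. For $D=\hS_f$, this is Claim \ref{cl:ascent}. For strict $D$, Claim \ref{cl:flow} would otherwise make $t\mapsto g(\phi_t(F))$ strictly decreasing near $t=0$. So we may use the notation above.

Fix $i<j$ with $d_{ij}\ne0$, and let $W_\theta$ be the rotation by the angle $\theta$ in the plane of $e_i$ and $e_j$. Since $\sigma_F=\sigma_{F^w}$, we have $g(W_\theta F)=g(W_\theta F^w)$. A direct calculation gives
\begin{equation}\label{eq:rotation}
h(W_\theta F^w)-h(F^w)=\frac{a_i+a_j}{c_ic_j}\,d_{ij}\sin^2\theta.
\end{equation}

Suppose that $d_{ij}<0$, so that $w(j)<w(i)$. The rotation changes $F^w_m$ only for $w(j)\le m<w(i)$, and there it replaces the spanning vector $e_j$ by $W_\theta e_j\in E_j$. Thus $W_\theta F^w\in\Omega_w$. By Claim \ref{cl:upper} and \eqref{eq:rotation}, we get $g(W_\theta F^w)<D_w$ for small $\theta\ne0$. Here we use the strictness of $D$ or, when $D=\hS_f$, formula \eqref{eq:reverse} and the last assertion of Lemma \ref{lem:blackwell}. So $F$ is not a local minimizer.

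Suppose that $d_{ij}>0$, so that $w(i)<w(j)$. In the subspaces that change, $e_i$ is now replaced by $W_\theta e_i\in E_{i-1}^\perp$. Thus $W_\theta F^w\in\Omega^w$. In the same way, Claim \ref{cl:lower} and \eqref{eq:rotation} show that $F$ is not a local maximizer.

Hence all $d_{ij}\ge0$ at a local minimizer and all $d_{ij}\le0$ at a local maximizer. This gives (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:topology}}]
Let $\mathcal I=\{w:D_w<\gamma\}$ and $\mathcal Y=\bigcup_{w\in\mathcal I}\Omega_w$. If $\mathcal I$ is empty, so is $\{g<\gamma\}$, because $\min g=D_{\id}$. Assume that it is not empty. By Theorem \ref{thm:minimax}, $\mathcal Y\subset\{g<\gamma\}$, and $v\le w\in\mathcal I$ implies $v\in\mathcal I$. By (B2), $\mathcal Y$ is a subcomplex of $\Fl$ with one cell of dimension $2\ell(w)$ for each $w\in\mathcal I$. All cells of $\Fl$ have even dimension, so $H_*(\mathcal Y;\mathbb Z)\to H_*(\Fl;\mathbb Z)$ has a left inverse.

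Let $\mathcal K\subset\{g<\gamma\}$ be compact, and choose $\epsilon>0$ with $g\le\gamma-4\epsilon$ on $\mathcal K\cup\mathcal Y$. By Claim \ref{cl:approx}, there is a standard $\tilde g$ with $|\tilde g-g|\le\epsilon$. The set $\mathcal N=\{\tilde g\le\gamma-2\epsilon\}$ satisfies
\[
\mathcal K\cup\mathcal Y\subset\mathcal N\subset\{g<\gamma\}.
\]
Moreover, $\tilde g(F^w)\le\gamma-3\epsilon$ for $w\in\mathcal I$, and $\tilde g(F^w)\ge\gamma-\epsilon$ for $w\notin\mathcal I$. By Morse theory \cite[Theorem 3.5]{Mi}, $\mathcal N$ has the homotopy type of a CW complex with one cell of dimension $2\ell(w)$ for each $w\in\mathcal I$.

Thus $\mathcal Y$ and $\mathcal N$ are connected and simply connected, and in each degree their homology groups are free of the same finite rank. The map $H_*(\mathcal Y)\to H_*(\mathcal N)$ has a left inverse, because its composite with $H_*(\mathcal N)\to H_*(\Fl)$ has one. It is therefore an isomorphism. By Whitehead's theorem \cite[Corollary 4.33]{Ha}, the inclusion $\mathcal Y\subset\mathcal N$ is a homotopy equivalence.

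Maps of spheres and their homotopies have compact images, and $\mathcal K$ was arbitrary. Hence the inclusion $\mathcal Y\subset\{g<\gamma\}$ induces isomorphisms on all homotopy groups. Both spaces have the homotopy type of CW complexes, so it is a homotopy equivalence \cite[Theorem 4.5]{Ha}.

For the superlevel sets, apply the same argument to $-g$ and the second decomposition in (B2). The index of $-\tilde g$ at $F^w$ is $n(n-1)-2\ell(w)$, which is the dimension of the corresponding cell.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The proof of \eqref{eq:NNL} in \cite{NNL} splits an operator convex $f$ into a quadratic term and resolvent terms. Its revised version shows that the stationary points of each single term are commuting pairs \cite[Lemma 4.1]{NNL}. Since all the terms have the same global optimizers, this determines the global extrema of their sum. It does not determine the critical points or the local extrema of the sum, because the gradients of different terms might cancel. Claims \ref{cl:ascent} and \ref{cl:flow} rule out such cancellation by giving directions that do not depend on the divergence. Together with the comparison on Schubert varieties, they show that, for faithful states and continuous $D$, the $n!$ numbers $D(a\|b_w)$ determine the homotopy types of all strict sublevel and superlevel sets. A different landscape, in which both states are fixed and a projective measurement varies, has been studied by Salazar \cite{Sa}.

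Neither strictness nor faithfulness can simply be omitted from Theorem \ref{thm:local}. If $\gamma$ lies strictly between the extreme values of $Q$ on an orbit, the monotone divergence $\min(Q,\gamma)$ has local minimizers that are not global. For two pure states and a nonaffine operator convex $f$, the divergence $\hS_f$ takes only two values on the orbit, the larger one on a dense open set \cite[Corollary 4.5]{NNL}. Every point of that set is again a local minimizer that is not global. Theorem \ref{thm:minimax} applies in both situations.

\end{document}
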